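# Prescribing Groups with Asymmetric Affinities: Capacity and the Cost of Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

In game-theoretic clustering, the groups determined by a matrix of pairwise affinities are supports of evolutionarily stable strategies. The definition does not require symmetry, and a standard argument in its favor is that symmetrizing the affinities discards information. In this paper, we determine how much group structure a matrix can hold and how much of it is due to asymmetry. The results are asymptotic in the number $n$ of objects and concern real affinities of unrestricted precision.

We show that any $(1-o(1))n^2$ subsets can be made the groups of an $n\times n$ matrix, up to $o(n)$ misplaced objects per group and with no unrelated groups. For symmetric matrices the number is $(1/2-o(1))n^2$. Both constants are best possible. The number of families of groups is $2^{(1+o(1))n^3}$ in general and $2^{(1/2+o(1))n^3}$ under symmetry. Finally, there are matrices whose groups every symmetric matrix on the same objects reproduces with exponentially small recall or exponentially small precision, even when a small constant fraction of the objects may be misplaced.

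## 1. Introduction

A pairwise clustering method turns a matrix of affinities into a family of groups. When the affinities are asymmetric, the customary first step is to replace them by symmetric ones. Torsello, Rota Bulò and Pelillo [16] argued against this step. They defined groups through the evolutionarily stable strategies (ESS's) of the game whose payoffs are the affinities, extending the dominant sets of Pavan and Pelillo [14]. Their experiments showed that one particular symmetrization degrades the results. This leaves open whether some better symmetric matrix could always produce the same groups. Behind that question lies a more basic one: which families of groups can an affinity matrix produce at all?

In evolutionary game theory, the family of supports of the ESS's of a matrix is called its *pattern*. Bishop and Cannings [4] showed that no support contains another. Vickers and Cannings [17, 7] began the study of attainable patterns, with further exclusion results and a construction from the maximal cliques of a graph. Recursive constructions were given in [6], and matrices with exponentially many ESS's are studied in [5]. Related questions arise for Lotka–Volterra systems [13] and for threshold-linear networks, where Curto and Morrison [9] ask which antichains are realizable.

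These constructions yield large but highly structured families, and say little about sets that are prescribed arbitrarily. The closest benchmark for that task is the Hopfield network. Its couplings carry on the order of $n^3$ bits, yet it holds only $O(n)$ arbitrary or random states as fixed points [1, 11].

In this paper, we show that a grouping game holds asymptotically *one arbitrary group for each free entry of its matrix*. This gives about $n^2$ groups in general and $n^2/2$ under symmetry. Arbitrary sets are stored with $O(\sqrt{n\log n})$ errors each. Random sets are stored exactly, with high probability, if an arbitrarily small fixed fraction of auxiliary objects is added. From this we obtain the leading term of the logarithm of the number of patterns. In particular, almost no attainable pattern is attainable by a symmetric matrix. We then construct matrices against which every symmetric matrix on the same objects fails: it either misses almost all of their groups, or almost all of its own groups are spurious.

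Throughout, $n$ is large and the entries, including the diagonal, are arbitrary real numbers. Our matrices use entries of very different scales, and we make no claim of robustness to noise.

Several ingredients are borrowed. The upper bounds use Warren's method of counting sign vectors [18]. Extracting many bits from one real parameter is a standard device in learning theory [3], as is computing the tent map with rectified units [15]. Exponentially long paths in symmetric positive definite complementarity problems appear in [10]. Geometrically decreasing weights were used in [20] to make a symmetric network imitate a feed-forward one. The main difficulty here is to lose no constant factor. For this, almost every object must serve both to store numbers and to display the sets they encode.

## 2. The groups of a game

Let $[n]=\{1,\dots,n\}$ be the set of objects, $A$ a real $n\times n$ matrix, and $\Delta$ the simplex of probability vectors. A prime denotes transposition, $\mathbf e_i$ is a unit vector, $|\cdot|$ is the Euclidean norm on vectors, and logarithms are in base 2. For $\mathbf x\in\Delta$, let $\sigma(\mathbf x)$ be its support and $\Omega(\mathbf x)$ the set of indices maximizing $(A\mathbf x)_i$.

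The point $\mathbf x$ is a *Nash equilibrium* if $\sigma(\mathbf x)\subseteq\Omega(\mathbf x)$. It is an *ESS* if, in addition,

$$(\mathbf y-\mathbf x)'A(\mathbf y-\mathbf x)<0\quad\text{for all }\mathbf y\in\Delta\setminus\{\mathbf x\}\text{ with }\sigma(\mathbf y)\subseteq\Omega(\mathbf x).\tag{1}$$

Every ESS is asymptotically stable under the replicator dynamics [19].

Following [16], a *group* is the support of an ESS with $\sigma(\mathbf x)=\Omega(\mathbf x)$. We write $\mathcal G(A)$ for the family of groups and $\mathcal E(A)$ for the family of supports of all ESS's. We call $A$ *regular* if all its ESS's satisfy $\sigma(\mathbf x)=\Omega(\mathbf x)$, in which case the two families coincide. Adding a constant to all entries, or multiplying them by a positive number, changes neither family. Thus the affinities may always be placed in $[0,1]$.

The distance between two sets is the size of their symmetric difference. Two families are *$e$-close* if every member of either one is within distance $e$ of a member of the other. For $\delta\le 1/2$, at most $2^{H(\delta)n}$ subsets of $[n]$ lie within distance $\delta n$ of a given set, where $H$ is the binary entropy.

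We will build games from linear complementarity problems. A *solution* of the problem $(M,\mathbf q)$ is a vector $\mathbf z$ such that

$$\mathbf z\ge0,\qquad \mathbf w=M\mathbf z-\mathbf q\ge0,\qquad \mathbf z'\mathbf w=0.$$

It is *strict* if $z_v+w_v>0$ for every $v$. To *restrict* the problem to a set of indices is to delete all other rows and columns. A matrix $M$, symmetric or not, is *positive definite* if $\mathbf z'M\mathbf z>0$ for all $\mathbf z\ne0$. It is *strictly copositive* if this holds for all nonzero $\mathbf z\geq 0$. We use two elementary facts.

*Uniqueness.* If $M$ is positive definite, there is at most one solution. Indeed, two solutions satisfy $(\mathbf z_1-\mathbf z_2)'M(\mathbf z_1-\mathbf z_2)=-\mathbf z_1'\mathbf w_2-\mathbf z_2'\mathbf w_1\le0$.

*Persistence.* If a strict solution has support $T$ and $M_{TT}$ is nonsingular, then all nearby problems have a strict solution with support $T$. Indeed, such a solution is given by a nonsingular linear system and strict inequalities.

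## 3. Construction of the equilibria

In this section we construct a game whose groups answer queries about a table of numbers. All our existence results follow from this construction.

Fix $L\ge2$ and $s=2^r$ with $r\ge1$. We use $Ls$ *visible* objects, divided into blocks $B_1,\dots,B_L$ of size $s$ and ordered block by block. All other objects are *auxiliary*.

A *post* is a block together with a role, which is either *reader* or *source*. A *scheme* is a graph on some set of posts with two properties: two posts on the same block are adjacent, and every maximal independent set contains both roles. A *query* consists of a maximal independent set of posts and a choice of one object from each of their blocks. We denote it by $(I,J)$, where $I$ holds the objects chosen in reader blocks and $J$ those chosen in source blocks. The remaining blocks, and their objects, are *free* in this query.

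Let $\varphi(\tau)=\min(2\tau,2-2\tau)$ be the tent map. Call $\tau$ *admissible* if it lies in $(0,1)$ and is not a dyadic rational. Then all its iterates are admissible. Given a query, let $D_{I,J}(\tau)$ be the set of free objects that contains the $k$-th free object exactly when $\varphi^{k-1}(\tau)>1/2$. Since $\varphi$ maps each half of $(0,1)$ affinely onto $(0,1)$, induction gives the following fact.

**(T)** If there are $d$ free objects, every set of free objects equals $D_{I,J}(\tau)$ precisely for the admissible $\tau$ in an interval of length $2^{-d}$.

A *table* is a matrix $P=(p_{ij})$ on the visible objects, zero within blocks and positive between different blocks, such that

$$\tau(I,J)=\sum_{i\in I}\sum_{j\in J}p_{ij}$$

is admissible for every query.

**Proposition 1** *Fix a scheme and let $n\ge 1+L(s+3+4r)$. For every table $P$ there is a regular $n\times n$ matrix, symmetric if $P$ is, which has exactly one group for each query, namely*

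$$Z(I,J)\cup D_{I,J}\big(\tau(I,J)\big),\tag{2}$$

*and no other groups. The set $Z(I,J)$ consists of $I\cup J$ and auxiliary objects. It does not depend on $P$, and it determines the query.*

The proof has three steps. We first make the equilibria choose a query, then convert a number into a set, and finally let the same objects read that number from the table.

### 3.1. Selecting a query

Let $Y$ be the vertex set of a graph, whose vertices we call *selectors*. Let $t$ range over its maximal independent sets. A function of $t$ is *additive* if it has the form $\mathbf c_0+\sum_{h\in t}\mathbf c_h$.

**Lemma 1** *Let $M$ be a strictly copositive matrix on a set $V$. Let $\mathbf q^t\in\mathbb R^V$ and $\boldsymbol\pi^t\in\mathbb R_{\ge0}^V$ be additive, and put $V_t=\{v:\pi^t_v=0\}$. Suppose that, for every $t$, the restriction of $(M,\mathbf q^t)$ to $V_t$ has a positive definite matrix and a strict solution with support $T_t$. Then there is a regular matrix on $\{0\}\cup Y\cup V$, symmetric if $M$ is, whose groups are exactly the sets $\{0\}\cup t\cup T_t$.*

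**Proof.** We first replace the restriction by a penalty. Choose $\mu>0$ such that $\mathbf z'M\mathbf z\ge\mu|\mathbf z|^2$ for $\mathbf z\ge0$, and let $K=\max_t|\mathbf q^t|$. Choose $\Gamma>0$ so that

$$\Gamma\pi^t_v>K+(\|M\|+\mu)\,2K/\mu\quad\text{whenever }\pi^t_v>0,$$

and write $\mathbf q^t-\Gamma\boldsymbol\pi^t=\mathbf c_0+\sum_{h\in t}\mathbf c_h$.

Suppose $\|\tilde M-M\|\le\mu/2$. A solution of $(\tilde M,\mathbf q^t-\Gamma\boldsymbol\pi^t)$, or a solution of its restriction to $V_t$ extended by zeros, satisfies $(\mu/2)|\mathbf z|^2\le\mathbf z'\tilde M\mathbf z\le K|\mathbf z|$. Hence $|\mathbf z|\le2K/\mu$, which gives $w_v>0$ for all $v\notin V_t$. The full and restricted problems therefore have the same solutions. By uniqueness and persistence we obtain:

$(*)$ If $\tilde M$ is close enough to $M$, then $(\tilde M,\mathbf q^t-\Gamma\boldsymbol\pi^t)$ has exactly one solution. It is strict and has support $T_t$.

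Next we add variables $y_h$ for the selectors. Let $C$ be the matrix with columns $\mathbf c_h$, $h\in Y$. Let $F$ be the matrix on $Y$ with entries $1$ on the diagonal, $2$ on edges and $0$ elsewhere. Put

$$M^*=\begin{pmatrix}M&-C/\Lambda\\-C'/\Lambda&F\end{pmatrix},\qquad \mathbf q^*=\begin{pmatrix}\mathbf c_0\\ \Lambda\mathbf 1\end{pmatrix}.$$

For large $\Lambda$, the matrix $M^*$ is strictly copositive. Call a solution $(\mathbf z,\mathbf y)$ *independent* if $t=\sigma(\mathbf y)$ is an independent set. In that case $y_h=\Lambda+\mathbf c_h'\mathbf z/\Lambda$ for $h\in t$, and $\mathbf z$ solves

$$\Big(M-\Lambda^{-2}\sum_{h\in t}\mathbf c_h\mathbf c_h',\ \ \mathbf c_0+\sum_{h\in t}\mathbf c_h\Big).\tag{3}$$

By copositivity, $\mathbf z$ is bounded uniformly for large $\Lambda$. A selector outside $t$ with no neighbor in $t$ would have $w_h=-\Lambda+O(1/\Lambda)<0$. Thus $t$ is maximal, and $(*)$ determines $\mathbf z$.

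Conversely, for maximal $t$, take the solution of (3) given by $(*)$ and define $\mathbf y$ as above. Then $y_h>0$ on $t$, and $w_h\ge\Lambda-O(1/\Lambda)>0$ on $Y\setminus t$. So there is exactly one independent solution for each maximal $t$. It is strict and has support $t\cup T_t$. On this support, $M^*$ tends to the direct sum of $M_{T_tT_t}$ and an identity matrix, so it is positive definite for large $\Lambda$. Fix such a $\Lambda$.

Finally, extend $M^*$ and $\mathbf q^*$ by zeros to a new index $0$, and set

$$A=\kappa\big(\mathbf q^*\mathbf 1'+\mathbf 1(\mathbf q^*)'\big)-M^*.$$

For $\mathbf x\in\Delta$, and for $\boldsymbol\xi$ with $\mathbf 1'\boldsymbol\xi=0$, we have

$$(A\mathbf x)_0-(A\mathbf x)_v=(M^*\mathbf x-\kappa\mathbf q^*)_v,\qquad \boldsymbol\xi'A\boldsymbol\xi=-\boldsymbol\xi'M^*\boldsymbol\xi.\tag{4}$$

Take $\kappa>0$ so small that $\mathbf x'M^*\mathbf x>\kappa\,\mathbf x'\mathbf q^*$ on the face $x_0=0$, and that every independent solution has coordinate sum below $1/\kappa$. By (4), that face contains no Nash equilibrium. A point with $x_0>0$ is a Nash equilibrium exactly when its other coordinates, divided by $\kappa$, solve $(M^*,\mathbf q^*)$.

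If the support of such a point contains adjacent selectors $h$ and $k$, then $\boldsymbol\xi=\mathbf e_h-\mathbf e_k$ gives $\boldsymbol\xi'A\boldsymbol\xi=2$, so (1) fails. The remaining equilibria come from independent solutions. They satisfy $\sigma=\Omega$ by strictness, and they satisfy (1) by (4) and positive definiteness. □

### 3.2. Decoding a number

For each block $B_a$ we introduce auxiliary objects $\rho_a,\alpha_a,\beta_a$. Let $V$ consist of these and the visible objects, in the order

$$\rho_1,\dots,\rho_L,\ \alpha_1,B_1,\beta_1,\ \dots,\ \alpha_L,B_L,\beta_L.$$

To each $v\in V$ we attach an affine function $f_v$ of the earlier variables. First set

$$f_{\rho_a}=0,\qquad f_{\alpha_a}=\sum_{c=1}^L z_{\rho_c}+\sum_{c<a}(z_{\beta_c}-z_{\alpha_c}).$$

For $B_a=\{v_1,\dots,v_s\}$, put $\theta_0=z_{\alpha_a}$ and $\theta_k=2\theta_{k-1}-4z_{v_k}$, and set

$$f_{v_k}=\theta_{k-1}-\tfrac12,\qquad f_{\beta_a}=\theta_s.$$

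Let $\nu(v)=0$ on the objects $\rho_a$, and let $\nu(v)=1,2,3,\dots$ along the rest of $V$. For $\eta>0$ define

$$E(\mathbf z)=\frac12\sum_{v\in V}\eta^{\nu(v)}\big(z_v-f_v(\mathbf z)\big)^2,\qquad \nabla E(\mathbf z)=R\mathbf z-\mathbf q.$$

The matrix $R$ is symmetric and positive definite, because the linear part of $\mathbf z\mapsto(z_v-f_v(\mathbf z))_v$ is triangular with unit diagonal. Inspecting the terms that contain a visible variable gives

$$R_{lv}=0\quad\text{for }l\in B_a,\ v\notin B_a\cup\{\alpha_a,\beta_a\}.\tag{5}$$

For a query $(I,J)$ and $i\in I\cap B_a$, write $\rho(i)=\rho_a$ and $\tau_i=\sum_{j\in J}p_{ij}>0$. Put

$$W=\{\rho(i):i\in I\}\ \cup\bigcup_{B_c\text{ free}}\big(B_c\cup\{\alpha_c,\beta_c\}\big).$$

**Lemma 2** *For small $\eta$, the restriction of $\big(R,\ \mathbf q+\sum_{i\in I}\tau_i\mathbf e_{\rho(i)}\big)$ to $W$ has a strict solution. Its support consists of $D_{I,J}(\tau(I,J))$ and all auxiliary objects of $W$.*

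**Proof.** Divide row $v$ by $\eta^{\nu(v)}$, which does not change the solutions. The variable $z_v$ occurs in $f_u$ only if $\nu(u)>\nu(v)$. Hence, as $\eta\to0$, the problem converges to

$$w_{\rho(i)}=z_{\rho(i)}-\tau_i,\qquad w_v=z_v-f_v(\mathbf z)\ \text{ for the other }v\in W,$$

where variables outside $W$ are zero. The limit matrix is triangular with unit diagonal. The limit problem is solved by setting $z_{\rho(i)}=\tau_i$ and then, in order, $z_v=\max(f_v,0)$.

In this solution, the first free block has $z_{\alpha_a}=\tau(I,J)$. Within a free block,

$$\theta_k=2\theta_{k-1}-4\max(\theta_{k-1}-\tfrac12,0)=\varphi(\theta_{k-1}).$$

The sum defining $f_{\alpha_a}$ telescopes, so each later free block starts from the final value $z_{\beta_c}$ of the preceding free block. The visible part of the support is therefore $D_{I,J}(\tau(I,J))$. All iterates are positive and different from $1/2$, so the solution is strict and includes every auxiliary object of $W$. Persistence completes the proof. □

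Fix an $\eta$ that works for all queries. Rescale each visible variable by a positive factor so that $R_{ll}=1$ for every visible $l$. This preserves symmetry, positive definiteness, (5) and Lemma 2.

### 3.3. Reading the table

The table will be stored in the couplings between visible objects. These couplings must be too weak to disturb the decoder, yet the queried ones must drive it. We reconcile the two requirements by making the matrix nearly singular on each pair $\{i,\rho(i)\}$, which then acts as an amplifier.

**Proof of Proposition 1.** Extend $P$ by zeros to $V$. For a large number $g$, set

$$M=R+g^{-4}P+\sum_{a=1}^L\Big(g^2\,\mathbf e_{\rho_a}\mathbf e_{\rho_a}'+g\sum_{l\in B_a}\big(\mathbf e_l\mathbf e_{\rho_a}'+\mathbf e_{\rho_a}\mathbf e_l'\big)\Big).$$

This is a positive definite matrix plus a nonnegative one, so it is strictly copositive. It is symmetric if $P$ is.

Label the objects of each block by the binary strings of length $r$. The selectors are the triples (post, $k$, $b$) with $k\in[r]$ and $b\in\{0,1\}$. Such a triple asserts that the object chosen for the post has $k$-th digit $b$. Two selectors are adjacent if their posts are adjacent, or if they differ only in $b$.

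A maximal independent set $t$ of selectors uses a maximal independent set of posts and specifies each of their digits exactly once. Thus these sets correspond bijectively to the queries. The indicator that a given post is used is additive, since it counts that post's selectors in $t$ with $k=1$.

Define $\boldsymbol\pi^t$ as follows.

- At $\rho_a$ it is $0$ if $B_a$ is a reader block, and $1$ otherwise.
- At $\alpha_a$ and $\beta_a$ it is $0$ if $B_a$ is free, and $1$ otherwise.
- At $l\in B_a$ it counts the selectors of $t$ on that block which contradict the label of $l$.

Then $V_t=I\cup J\cup W$. Let $\mathbf q^t$ equal $g^2$ on reader blocks, $g^3$ on source blocks, $q_{\rho_a}+g^3$ at each $\rho_a$, and $\mathbf q$ elsewhere. Both functions are additive. We check the other hypotheses of Lemma 1.

*Positive definiteness.* By (5), a vector $\mathbf z$ supported in $V_t$ satisfies

$$\mathbf z'M\mathbf z=\sum_{i\in I}(z_i+gz_{\rho(i)})^2+\sum_{j\in J}z_j^2+\mathbf z_W'R_{WW}\mathbf z_W+g^{-4}\mathbf z'P\mathbf z.$$

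Since $|z_i|\le|z_i+gz_{\rho(i)}|+g|z_{\rho(i)}|$, the first three terms add up to at least $cg^{-2}|\mathbf z|^2$, with $c>0$ independent of $g\ge1$. For large $g$ they dominate the last term.

*A strict solution.* On $V_t$, replace the variables indexed by $I\cup J$ by

$$u_i=g\,(z_i+gz_{\rho(i)}-g^2)\quad(i\in I),\qquad u_j=z_j-g^3\quad(j\in J).$$

Then $\mathbf z$ equals $g^3\sum_{j\in J}\mathbf e_j$ plus an affine function of $(\mathbf u,\mathbf z_W)$ with coefficients $O(g^2)$. Using (5) again, we get

$$\begin{aligned}
g\,w_i&=u_i+\tau_i+o(1)&&(i\in I),\\
w_j&=u_j+o(1)&&(j\in J),\\
\mathbf w_W&=R_{WW}\mathbf z_W-\mathbf q_W+\textstyle\sum_{i\in I}u_i\mathbf e_{\rho(i)}+o(1).
\end{aligned}$$

Here $o(1)$ denotes affine functions of $(\mathbf u,\mathbf z_W)$ whose coefficients and constant terms tend to zero as $g\to\infty$.

Let $T$ be the support given by Lemma 2. Impose $\mathbf z=0$ on $W\setminus T$ and $\mathbf w=0$ on $I\cup J\cup T$. The limiting linear system is nonsingular. Its solution has $u_i=-\tau_i$ and $u_j=0$, and $\mathbf z_W$ is the solution in Lemma 2.

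For large $g$, the actual system therefore has a nearby solution, with $\mathbf z>0$ on $T$ and $\mathbf w>0$ on $W\setminus T$. Also $z_i=g^2-O(g)>0$ for $i\in I$, and $z_j=g^3+o(1)>0$ for $j\in J$. This is a strict solution with support $I\cup J\cup T$.

Choose $g$ large enough for all queries. Lemma 1 gives the groups (2), where $Z(I,J)$ consists of $0$, $t$, $I$, $J$ and the auxiliary objects of $W$. We have used at most $1+L(s+3+4r)$ objects. To reach exactly $n$, add to $V$ uncoupled indices with $M_{vv}=1$, $q^t_v=0$ and $\pi^t_v=1$. They belong to no group. □

## 4. Counting the patterns

In this section we bound the number of patterns from above, and then show that the construction meets the bound. We treat both classes of matrices together. Put $\omega=1$ when all matrices are allowed, and $\omega=1/2$ when only symmetric ones are. The number $\ell$ of free entries is then $\omega n^2+O(n)$.

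### 4.1. Sign conditions

We need two published results.

- **Warren's bound** [18], in the form that allows zero signs [2]. Any $N\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables take at most $(8\mathrm e\,dN/\ell)^\ell$ sign vectors in $\{-,0,+\}^N$.
- **Motzkin's criterion** (see [8]). A symmetric matrix is strictly copositive if and only if its diagonal is positive and every principal submatrix whose last-row cofactors are all positive has positive determinant.

**Lemma 3** *There is an absolute constant $C_0$ with the following property. For $n\ge2$ and any nonempty family $\mathcal N$ of subsets of $[n]$, there are at most $(n^{C_0}|\mathcal N|)^\ell$ different families $\mathcal G(A)\cap\mathcal N$. There are at most $(n^{C_0}2^n)^\ell$ different families $\mathcal E(A)$.*

**Proof.** Fix a nonempty set $S$ and let $k=\min S$. For $i,j\ne k$ put

$$Q_{ij}=-(\mathbf e_i-\mathbf e_k)'(A+A')(\mathbf e_j-\mathbf e_k).$$

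If $S$ supports an ESS, then $Q$ is positive definite on $S\setminus\{k\}$. This condition is decided by the signs of fewer than $n$ minors. When it holds, the system

$$(A\mathbf x)_i=\lambda\ \ (i\in S),\qquad x_j=0\ \ (j\notin S),\qquad \mathbf 1'\mathbf x=1$$

is nonsingular, because a solution of the homogeneous system has $\mathbf 1'\mathbf x=0$ and $\mathbf x'A\mathbf x=0$.

By Cramer's rule, the numbers $x_i$ for $i\in S$ and $\lambda-(A\mathbf x)_j$ for $j\notin S$ are quotients of polynomials of degree at most $n$, with a common denominator. Given the definiteness condition, $S$ is a group exactly when all these numbers are positive. Hence at most $2n+1$ signs decide whether $S\in\mathcal G(A)$. Warren's bound, with polynomials repeated if necessary, gives the first claim.

The same signs decide whether $\mathbf x$ is a Nash equilibrium with support $S$, and if so they determine $\Omega=\Omega(\mathbf x)$. Condition (1) then says that the form $Q$ is positive on the nonzero vectors that are supported in $\Omega\setminus\{k\}$ and nonnegative on $\Omega\setminus S$. Minimizing over the unconstrained coordinates, this is equivalent to strict copositivity of the Schur complement on $\Omega\setminus S$.

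By Motzkin's criterion and the determinant formula for Schur complements, this is decided by the signs of those minors of $Q$ whose row and column sets differ by at most one exchange. Over all $k$ there are $O(n^32^n)$ such minors, each of degree at most $n$. Warren's bound gives the second claim. □

### 4.2. Capacity

We can now determine how many groups may be prescribed. For a matrix on a set of objects containing $[n]$, its *traces* are the sets $S\cap[n]$, where $S$ is a group.

**Theorem 1** *In each of the two classes of matrices, the following hold.*

*(a) There is an absolute constant $C$ such that, for large $n$ and $e_n=C\sqrt{n\log n}$, every nonempty family $\mathcal F$ of at most $\omega n(n-e_n)$ subsets of $[n]$ is $e_n$-close to $\mathcal G(A)$ for some regular $n\times n$ matrix $A$ with at most $n^2$ groups.*

*(b) Fix $0<\varepsilon<1$ and $\delta>0$. Let $\mathcal F$ consist of $\lfloor(1-\varepsilon)\omega n^2\rfloor$ independent uniformly random subsets of $[n]$. With probability tending to one, $\mathcal F$ is exactly the family of traces of a regular matrix on at most $(1+\delta)n$ objects.*

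*(c) For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mathcal F$ consist of $\lceil(1+\varepsilon)\omega n^2\rceil$ independent uniformly random subsets of $[n]$. With probability tending to one, no matrix on at most $(1+\delta)n$ objects has a family of traces that is $\delta n$-close to $\mathcal F$.*

Some tolerance is necessary in (a), since $\mathcal F$ may contain nested sets and groups cannot be nested. Closeness is required in both directions, so the matrix has no groups far from the prescribed sets.

**Proof.** For (a) and (b) we use the scheme on all $2L$ posts in which two posts are adjacent when they share a block or a role. Its queries are the $Ls(Ls-s)$ ordered pairs $(i,j)$ of visible objects in different blocks, and $\tau(i,j)=p_{ij}$.

By (T), we may choose $p_{ij}$ so that the group of $(i,j)$ agrees on the free objects with any prescribed set $S_{ij}$. The queries $(i,j)$ and $(j,i)$ have the same free objects. Hence $P$ can be taken symmetric if $S_{ij}=S_{ji}$ for all pairs. In the symmetric case we identify these two queries. In either case there are $\omega Ls(Ls-s)$ queries to which sets can be assigned independently.

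(a) Let $s$ be the power of two in $[\sqrt{n\log n},\,2\sqrt{n\log n})$, and let $L=\lfloor(n-1)/(s+3+4r)\rfloor$. Then $n-Ls=O(\sqrt{n\log n})$. For a suitable $C$ there are at least $\omega n(n-e_n)$ queries, so we can map the queries onto $\mathcal F$. Each group differs from its assigned set only on auxiliary objects and on two blocks. The distance is at most $n-Ls+2s\le e_n$.

(b) Fix $s=2^r$ with $(3+4r)/s<\delta$, and let $L=\lceil n/s\rceil$. For large $n$, Proposition 1 needs at most $(1+\delta)n$ objects. Extend the random sets independently and uniformly to all $Ls$ visible objects.

Say that a set *fits* $(i,j)$ if it meets the two blocks of this query exactly in $\{i,j\}$. A set assigned to a query that it fits is reproduced exactly on the visible objects. A random set fits a given query with probability $4^{-s}$, independently for queries on pairwise disjoint pairs of blocks.

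Reveal the $m=\lfloor(1-\varepsilon)\omega n^2\rfloor$ sets one at a time, and assign each to an unused query that it fits. At every step, at least $\varepsilon n^2/3$ queries are unused. Each block occurs in $O(n)$ queries, so we can greedily find $cn$ unused queries on pairwise disjoint pairs of blocks, where $c=c(\varepsilon,s)>0$. The procedure therefore fails with probability at most $m(1-4^{-s})^{cn}=o(1)$.

Moreover, the probability that some query is fitted by none of the sets is $O(n^2)(1-4^{-s})^m=o(1)$. We may thus assign to each leftover query one of the sets that fits it. The traces are then exactly $\mathcal F$.

(c) Let $m=\lceil(1+\varepsilon)\omega n^2\rceil$. By Lemma 3, there are at most $2^{(\omega(1+\delta)^3+o(1))n^3}$ families of traces. One that is $\delta n$-close to $\mathcal F$ has at most $m2^{H(\delta)n}$ members. For a fixed family of at most this size, all $m$ random sets lie within distance $\delta n$ of it with probability at most $\big(m2^{(2H(\delta)-1)n}\big)^m$. The union bound tends to zero when

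$$(1+\varepsilon)(1-2H(\delta))>(1+\delta)^3,$$

which holds for small $\delta$. □

**Theorem 2** *The number of families $\mathcal G(A)$ is $2^{(1+o(1))n^3}$ as $A$ ranges over all real $n\times n$ matrices, and $2^{(1/2+o(1))n^3}$ as it ranges over the symmetric ones. The same holds for the ESS patterns $\mathcal E(A)$.*

**Proof.** Lemma 3 gives the upper bounds. For the lower bounds, let $m=\lfloor\omega n(n-e_n)\rfloor$. By Theorem 1(a), each of the $2^{nm}$ sequences of $m$ subsets is $e_n$-close to a family $\mathcal G(A)=\mathcal E(A)$ with at most $n^2$ members. One such family serves at most $\big(n^2(n+1)^{e_n}\big)^m=2^{o(n^3)}$ sequences. Hence there are at least $2^{(\omega-o(1))n^3}$ of them. □

To leading order, then, imposing symmetry halves the information that the groups can carry. The theorem also shows that high precision is unavoidable. If all entries are drawn from a fixed set of $2^b$ values, there are at most $2^{b\ell}$ matrices. The count above then shows that the conclusion of Theorem 1(a) requires $b\ge(1-o(1))n$.

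## 5. Symmetrizing the affinities

Theorem 1 might suggest that a well-chosen symmetric matrix can always recover about half of the groups. In this section we show that the loss can be almost total. The two alternatives below correspond to false negatives and false positives, counted over groups.

**Theorem 3** *There is $\delta>0$ such that, for every large $n$, some regular $n\times n$ matrix $A$ has at least $2^{\delta n}$ groups and the following property. For every symmetric $n\times n$ matrix $\tilde A$, at least one of these statements holds:*

1. *At most $2^{-\delta n}|\mathcal G(A)|$ groups of $A$ are within distance $\delta n$ of a group of $\tilde A$.*
2. *At most $2^{-\delta n}|\mathcal G(\tilde A)|$ groups of $\tilde A$ are within distance $\delta n$ of a group of $A$.*

The matrix $\tilde A$ may depend on $A$ in any way. The idea is to make every group report a sum of many table entries. Even a tiny fraction of the groups then carries more information than a symmetric matrix can.

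**Proof.** Let $s=2^r$ be a constant, $L=\lfloor(n-1)/(s+3+4r)\rfloor$ and $k=\lfloor0.9L\rfloor$. Take both posts on each of the first $k$ blocks, the reader post on block $k+1$, and the source post on block $k+2$. Only posts on the same block are adjacent.

This scheme has $K=s^2(2s)^k$ queries, all with the same $d=(L-k-2)s$ free objects. Fix $s$ so large that, for all large $n$,

$$k(k-1)s(s-1)\ge0.8n^2,\qquad d\ge0.09n,\qquad K\le N:=2^{n/1000}.\tag{6}$$

Put $m=\lceil0.7n^2\rceil$ and $\gamma=1/(160s^3)$. We regard each $\tau(I,J)$ as a linear form in the entries of $P$.

*Claim. Every set $X$ of at least $2^{-\gamma n}K$ queries contains $m$ queries with linearly independent forms.*

We use the standard-monomial, or footprint, argument (see [12]). A query makes one choice of role and object in each of the first $k+2$ blocks. In each block, introduce an indicator variable for every possible choice except one. In the first $k$ blocks, let the omitted choice have the reader role.

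Fix a monomial order. Call a monomial *standard* if, as a function on $X$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $X$, so there are $|X|$ of them. Every multiple of a nonstandard monomial is nonstandard. Since the variables of one block are indicators of disjoint events, a standard monomial has degree at most one in each block. There are exactly $K$ monomials of this shape.

The coefficient of $p_{ij}$ in $\tau(I,J)$ is the product of the indicators of $i\in I$ and $j\in J$. By (6), at least $0.8n^2$ of these coefficients are distinct monomials in the variables of the first $k$ blocks. If $m$ of them are standard, the coefficient matrix of the forms indexed by $X$ has rank at least $m$, as required.

Otherwise, more than $0.1n^2$ of them are nonstandard. Each block occurs in at most $2sn$ of these, so at least $n/(40s)$ can be chosen on pairwise disjoint pairs of blocks. A uniformly random monomial of the above shape is divisible by each chosen one with probability $(2s)^{-2}$, independently. A standard monomial is divisible by none of them. Hence

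$$|X|\le K\big(1-(2s)^{-2}\big)^{n/(40s)}<2^{-\gamma n}K.$$

This contradiction proves the claim.

Now choose the entries $p_{ij}$ between different blocks independently and uniformly in $(0,n^{-2})$. Almost surely $P$ is a table. Let $A$ be given by Proposition 1. Fix $0<\delta\le\min(\gamma,10^{-3})$ with $H(\delta)\le10^{-3}$. Then $A$ has $K\ge2^k\ge2^{\delta n}$ groups, and every ball of radius $\delta n$ contains at most $N$ sets.

A *candidate* is a set $Z(I,J)\cup D$, where $D$ is any set of free objects. The candidates do not depend on $P$. By (T), a candidate is a group of $A$ exactly when $\tau(I,J)$ lies in a specified interval of length $2^{-d}$. For $m$ candidates whose forms are linearly independent,

$$\Pr[\text{all }m\text{ are groups of }A]\le(n^22^{-d})^m.\tag{7}$$

To see this, select $m$ entries of $P$ on which the forms have a nonsingular coefficient matrix, and condition on all other entries. That matrix is integral, so its determinant has absolute value at least one. The event therefore has volume at most $2^{-dm}$ in the selected entries, whose joint density is at most $n^{2m}$.

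Let $\mathcal N$ be the family of sets within distance $\delta n$ of a candidate. Then $|\mathcal N|\le N^22^d$. Suppose that both statements of the theorem fail for some symmetric $\tilde A$. The failure of statement 2 gives

$$|\mathcal G(\tilde A)|\le2^{\delta n}KN\le N^3.$$

The failure of statement 1, together with the claim, gives $m$ groups of $A$ with independent forms, each within distance $\delta n$ of a member of $\mathcal G(\tilde A)\cap\mathcal N$.

By Lemma 3, there are at most $(n^{C_0}N^22^d)^{n(n+1)/2}$ possibilities for this intersection. If it has at most $N^3$ members, then at most $N^4$ candidates are within distance $\delta n$ of it. By (7), the probability that such an $\tilde A$ exists is at most

$$\big(n^{C_0}N^22^d\big)^{n(n+1)/2}\,\big(N^4n^22^{-d}\big)^m.$$

The logarithm of this bound is

$$(0.0038\,n-0.2\,d)\,n^2+O(n^2\log n),$$

which tends to $-\infty$ by (6). Hence some table $P$ gives the required matrix. □

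It is instructive to compare this with the binary games of [16, Theorem 1]. There, every group is a maximal clique of the graph of mutual edges, so symmetrizing by the minimum retains all groups, although it may add others. We do not know whether statement 1 alone can be guaranteed for suitable real affinities.

## 6. Conclusions

In this paper, we determined the asymptotic capacity of the grouping game with real affinities. Up to a vanishing fraction of misplaced objects, one arbitrary group can be prescribed for each free entry of the matrix, and no larger constant is possible. Asymmetry therefore doubles both the capacity and the logarithm of the number of attainable patterns. For some matrices, every symmetric substitute on the same objects has exponentially small recall or exponentially small precision.

These results concern what affinities can express. They do not bound the basins of attraction of the groups from below. We also leave open the capacity for exact storage of random sets without auxiliary objects, and the capacity under a fixed level of noise in the affinities.
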